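# EXPONENTIALLY MANY SWITCHINGS IN AN $L^1$ OPTIMAL CONTROL PROBLEM FOR A ROD HEATED AT ITS MIDPOINT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A rod heated at its midpoint is described by

$$(1.1)\qquad\begin{cases}y_t-y_{xx}=u(t)\otimes\delta_0&\text{in }(0,T)\times(-1,1),\\ y(t,\pm1)=0&\text{in }(0,T),\\ y(0,x)=0&\text{in }(-1,1).\end{cases}$$

Given a constant $\gamma>0$, we study the problem

(P) Minimize $\displaystyle I(u)=\int_0^T\!\int_{-1}^1|y(t,x)-\gamma|\,dx\,dt$ subject to (1.1) and $L_1\le u(t)\le L_2$ a.e.

This is the problem of Aniţa and Moroşanu [2] (see also [1]), in the geometry of their numerical tests and with a constant target. They describe the optimal control by the sign of the adjoint state at the source, and approximate it in the weak star topology by smoothing the source. One would like to add that, for simple data, the optimal control has few switchings and the approximating controls have moderate variation. We prove that any such bound must be at least exponential in $T$. Assume that

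$$(1.2)\qquad 0<L_1<2\sqrt2\,\gamma<L_2 .$$

Then, for large $T$, *every optimal control passes from one bound to the other at least $e^{cT}$ times* (possibly infinitely often). Yet, away from $t=0$ and $t=T$, the optimal state is exponentially close to $\sqrt2\gamma(1-|x|)$, the steady state of an admissible constant control.

The cause is the $L^1$ norm. The cost observes the whole rod, but its derivative depends only on the isotherm $y=\gamma$, and this free boundary settles at a positive distance from the source.

Section 2 shows, by means of a Stefan problem, that an optimal control with finitely many switchings is bang-bang. Section 3 locates the isotherm. The lower bound is proved in Section 4 and transferred to the approximating problems in Section 5.

For a quadratic terminal cost and an unattainable target, switchings can accumulate only at $T$ (see [8] and its references), and Christof [3] constructed a special target for which they do. Chattering in finite dimensions is treated in [10]. For turnpike estimates with a control cost see [4], [7], and for nonsmooth tracking terms see [5]. We know of no published lower bound, exponential in the horizon, for the switchings of a parabolic problem with constant data. Our linear estimates use the idea of combining exponential weights with frequency multipliers, which comes from absolute stability theory (cf. [9], and [4] for weights in turnpike estimates).

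**2. Optimality conditions. The bang-bang alternative.** We assume (1.2) throughout. After scaling,

$$\gamma=b:=1/\sqrt2,\qquad 0<L_1<2<L_2 .$$

Put $a=1-b$ and $\alpha=\min(1-L_1/2,\ L_2/2-1)$. Let $(u^*,y)$ be any optimal pair (one exists by [2]; uniqueness is not used), and extend $u^*$ by zero. The state is even in $x$, so we usually take $0\le x\le1$. Unless otherwise stated, $c,C>0$ depend only on $L_1,L_2$.

**Definition.** *The number of switchings $\mathcal N(u)\le\infty$ is the supremum of those $m$ for which there are $m+1$ successive disjoint open intervals of $(0,T)$ on which $u$ is a.e. equal to $L_1$ and $L_2$ alternately.*

We have $y(\cdot,x)=\frac12G(\cdot,x)*u^*$, where $G=0$ for $t\le0$ and, with $\nu_m=(m+\frac12)^2\pi^2$,

$$(2.1)\qquad G(t,x)=2\sum_{m\ge0}e^{-\nu_mt}\cos(\sqrt{\nu_m}\,x)=\frac1{\sqrt{\pi t}}\sum_{l\in\mathbf Z}(-1)^le^{-(x-2l)^2/4t}\quad(t>0).$$

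Recall that $0\le G\le(\pi t)^{-1/2}$ and $G_x<0$ for $t>0$, $0<x\le1$. The Laplace transform of $G$ is

$$(2.2)\qquad H(\zeta,x)=\frac{\sinh((1-x)\sqrt\zeta)}{\sqrt\zeta\,\cosh\sqrt\zeta}.$$

Evaluating $H$ and $H_x$ at $\zeta=-2$ gives

$$(2.3)\qquad\int_0^\infty e^{2t}(G+|G_x|)\,dt\le C .$$

Thus, for $t>0$, $y(t,\cdot)$ is strictly decreasing and uniformly Lipschitz. Define $s(t)$ by $y(t,s(t))=b$, and put $s(t)=0$ if $y(t,0)\le b$. Then $\operatorname{sgn}(y-b)=\sigma:=\operatorname{sgn}(s(t)-|x|)$ a.e. Let

$$p_t+p_{xx}=\sigma,\qquad p(t,\pm1)=0,\qquad p(T,x)=0,\qquad f(t)=p(t,0).$$

By [2, Theorem 2.2], or by differentiating $I$,

$$(2.4)\qquad u^*=L_1\ \text{ a.e. where }f<0,\qquad u^*=L_2\ \text{ a.e. where }f>0 .$$

**Theorem 2.1.** *If $\mathcal N(u^*)<\infty$, then $f\ne0$ a.e. in $(0,T)$, and $u^*$ is a step function with values $L_1,L_2$.*

**Proof.** In this proof the constants may depend on $T$ and $u^*$. Let

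$$t_0=\sup\{t\le T:\ f\neq0\text{ a.e. in }(0,t)\}.$$

By (2.4), $f$ changes sign finitely often, and on $(0,t_0)$ the control is a step function with values $L_1,L_2$. Suppose that $t_0<T$. Then zeros of $f$ accumulate at $t_0$ from the right, and $f(t_0)=0$.

*Case 1: $y(t_0,0)\le b$.* The function $\vartheta(\tau)=s(t_0+\tau)/\sqrt\tau$ is bounded. If $t_0=0$, this is because $s$ vanishes near $0$. If $t_0>0$, it follows from $y(t_0+\tau,0)\le y(t_0,0)+C\sqrt\tau$ and from

$$-y_x(t,x)\ge\frac{L_1}2\int_0^{t_0}|G_x(\tau,x)|\,d\tau\ge c\qquad(t_0\le t\le T).$$

Let $\Gamma(t,x)=\int_0^xG(t,x')dx'$. Then $\Gamma\le x/\sqrt t$, $\Gamma_t=G_x\le0$, and

$$f(t)=\int_t^T\big[\Gamma(\tau-t,1)-2\Gamma(\tau-t,s(\tau))\big]d\tau .$$

With $T'=T-t_0$ and $s=s(t_0+\tau)$, subtraction of $f(t_0)=0$ yields

$$f(t_0+\epsilon)=-\int_{T'-\epsilon}^{T'}\Gamma(\tau,1)d\tau+2\int_0^\epsilon\Gamma(\tau,s)d\tau-2\int_\epsilon^{T'}[\Gamma(\tau-\epsilon,s)-\Gamma(\tau,s)]d\tau .$$

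By the second series in (2.1), $-G_x(\tau,x)\ge cx\tau^{-3/2}$ when $x\le C\sqrt\tau$ and $\tau\le\tau_1$, for a small $\tau_1>0$. Hence

$$\frac{f(t_0+\epsilon)}\epsilon\le-c+\frac2\epsilon\int_0^\epsilon\vartheta\,d\tau-c\int_{2\epsilon}^{\tau_1}\frac{\vartheta}\tau\,d\tau .$$

If $\int_0^{\tau_1}\vartheta\,d\tau/\tau=\infty$, the right side tends to $-\infty$ as $\epsilon\to0$. Otherwise its second term tends to $0$. Either way $f(t_0+\epsilon)<0$ for all small $\epsilon>0$, a contradiction.

*Case 2: $y(t_0,0)>b$.* Now $t_0>0$, and $\sigma=1$ near $(t_0,0)$. So $f$ is smooth near $t_0$, and all its derivatives vanish at $t_0$.

The control is constant on a left neighbourhood of $t_0$. Continue it beyond $t_0$ by this constant. The isotherm $\hat s$ of the resulting state is analytic near $t_0$ and equals $s$ for $t\le t_0$. Since $s(t_0)>0$, (2.1) gives

$$(2.5)\qquad|s(t)-\hat s(t)|\le Ce^{-c/(t-t_0)}\qquad(t_0<t<t_0+\epsilon)$$

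for a small $\epsilon$. We use Stefan's classical series (see [6])

$$S(t,x)=\sum_{m\ge0}\frac{(-\partial_t)^m(x-\hat s(t))^{2m+2}}{(2m+2)!}.$$

By Cauchy's inequalities, $S$ is holomorphic for $t$ near $t_0$ and all $x\in\mathbf C$. It satisfies $S_t+S_{xx}=1$, and $S=S_x=0$ on $x=\hat s(t)$. Therefore

$$q=p-x^2/2+2S(t,|x|)\mathbf 1_{\{|x|>\hat s(t)\}}$$

is even in $x$, has $q(t,0)=f(t)$, and solves

$$q_t+q_{xx}=\sigma-\operatorname{sgn}(\hat s-|x|)\qquad(|t-t_0|<\epsilon,\ |x|<1).$$

Write $q$ as the backward heat potential of the right side plus a solution of the homogeneous equation. The latter is analytic in $x$. At $t=t_0$ so is the potential, because (2.5) compensates the factor $e^{(\operatorname{Im}x)^2/4(t-t_0)}$ in the heat kernel when $\operatorname{Im}x$ is small. Since $\partial_x^{2m}q(t_0,0)=(-1)^mf^{(m)}(t_0)=0$ for every $m$, we get $q(t_0,\cdot)=0$.

Near $(t_0,1)$ the function $q$ is smooth up to the boundary and $q_t=-q_{xx}$. Thus all derivatives of the analytic function $q(t,1)=2S(t,1)-\frac12$ vanish at $t_0$, and $q(t,\pm1)=0$ near $t_0$. Uniqueness for the Dirichlet problem gives $q=0$ for $t_0-\epsilon<t<t_0$. Then $f=0$ on this interval, contrary to the definition of $t_0$. ∎

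**3. The position of the isotherm.** Put $d=s-a$ on $(0,T)$ and, for all real $t$,

$$v=\frac{u^*}2-1,\qquad z=y-(1-x)=G*v,\qquad D(t)=\operatorname{dist}(t,\mathbf R\setminus(0,T)).$$

Denote by $M(\partial)$ convolution in $t$ with the kernel whose two-sided Laplace transform is $M$. Let $\tilde\sigma=\mathbf 1_{(0,T)}\sigma-\operatorname{sgn}(a-x)$. Since $\int_0^1(1-x)\operatorname{sgn}(a-x)dx=\frac12-b^2=0$, we have

$$(3.1)\qquad f=-\int_0^1H(-\partial,x)\tilde\sigma(\cdot,x)\,dx .$$

This formula extends $f$ to a bounded function on $\mathbf R$. Moreover, for any continuous $\varphi$,

$$(3.2)\qquad\int_0^1\tilde\sigma(t,x)\varphi(x)\,dx=2\int_a^{a+d(t)}\varphi(x)\,dx\qquad(0<t<T).$$

Write $H(\zeta)=H(\zeta,a)$. By (2.2), $H$ has neither zeros nor poles in the region $|\operatorname{Re}\zeta|\le\max(1,|\operatorname{Im}\zeta|)$, and there

$$(3.3)\qquad|H'/H|\le C(1+|\zeta|)^{-1/2},\qquad|H(i\xi)|\asymp(1+|\xi|)^{-1/2}e^{-a\sqrt{|\xi|/2}} .$$

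For $t_0\in\mathbf R$ and $\lambda>0$ set

$$w=\frac1{\cosh\lambda(t-t_0)},\qquad\theta_\pm=\frac{1\pm\tanh\lambda(t-t_0)}2,\qquad V=wv .$$

Let $\|\cdot\|$ be the norm of $L^2(\mathbf R)$, and $\|\phi\|_\rho^2=\frac1{2\pi}\int\rho^2|\hat\phi|^2d\xi$. We call a bounded weight $\rho(\xi)>0$ *slow* if $\log\rho$ has Lipschitz constant at most $1/\lambda$.

**Lemma 3.1.** *If the kernel of $M$ is integrable with the weight $e^{\lambda|t|}$ and $\phi$ is bounded, then*

$$wM(\partial)\phi=\sum_\pm\theta_\pm M(\partial\pm\lambda)(w\phi),\qquad w^{-1}M(\partial)(w\phi)=\sum_\pm M(\partial\mp\lambda)(\theta_\pm\phi).$$

*If $\rho$ is slow and $\phi\in L^2$, then $\|\theta_\pm\phi\|_\rho\le C\|\phi\|_\rho$ with an absolute constant.*

**Proof.** The identities follow from $M(\partial)e^{\pm\lambda t}=e^{\pm\lambda t}M(\partial\pm\lambda)$. On the Fourier side, multiplication by $\tanh\lambda(t-t_0)$ is a singular convolution of norm one in $L^2$, whose kernel has modulus $|2\lambda\sinh(\pi\xi/2\lambda)|^{-1}$. Conjugation by $\rho$ changes the kernel by at most $e^{|\xi|/\lambda}-1$ times this modulus. This majorant has a finite integral, independent of $\lambda$. ∎

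**Theorem 3.1.** *There is $c_0\in(0,\frac12]$ such that, for all $T>0$ and $t\in\mathbf R$,*

$$|z(t,a)|+|z_t(t,a)|+|z_x(t,a)|\le Ce^{-c_0D(t)} .$$

**Proof.** Take $\lambda\le\frac12$ so small that $|H(i\xi)|$ is slow. Put

$$\psi=G*(w^2v),\qquad E=\psi-w^2z,\qquad\epsilon^2=\int_{\mathbf R\setminus(0,T)}w^2,\qquad W^2=\int_0^Tw^2d^2 .$$

For $\tau>0$ we have $|w^2(t-\tau)-w^2(t)|\le2\lambda e^{2\tau}w^2(t)$. So (2.3) gives $|\psi|\le Cw^2$ and $|E_x|\le C\lambda w^2$. By (2.4), $vf\ge0$ on $(0,T)$. Multiplying (3.1) by $w^2v$ and using (3.2), we obtain

$$2\int_0^T\!\int_a^{a+d}\psi\,dx\,dt\le C\epsilon^2 .$$

Now $z=(y-b)+(x-a)$ and $\int_a^{a+d}(y-b)dx\ge0$, so $2\int_a^{a+d}z\,dx\ge d^2$. It follows that

$$(3.4)\qquad W^2\le C\epsilon^2+C\lambda W^2+2W\|w^{-1}E(\cdot,a)\| .$$

By (3.3), $|H(i\xi\pm\lambda)-H(i\xi)|\le C\lambda|H(i\xi)|$. Lemma 3.1 then shows that both $wz(\cdot,a)$ and $w^{-1}\psi(\cdot,a)$ differ from $H(\partial)V$ by at most $C\lambda\|H(\partial)V\|$ in $L^2$. Also $|z(t,a)|=|y(t,a)-b|\le C|d(t)|$ on $(0,T)$. Hence, for small $\lambda$,

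$$\|w^{-1}E(\cdot,a)\|\le C\lambda\|wz(\cdot,a)\|\le C\lambda(W+\epsilon).$$

Fixing $\lambda$ small, we deduce from (3.4) that $W+\|wz(\cdot,a)\|\le C\epsilon\le Ce^{-\lambda D(t_0)}$.

Each derivative of $z$ is bounded on $\mathbf R\times[a,1]$, uniformly in $T$. Interpolation therefore gives the assertion for $z(t,a)$ and $z_t(t,a)$. For $a<x<1$, the function $z(\cdot,x)$ is the convolution of $z(\cdot,a)$ with a positive kernel whose transform $H(\zeta,x)/H(\zeta)$ is at most $1$ at $\zeta=-1$. Thus $|z(t,x)|\le Ce^{-cD(t)}$ on $[a,1]$, and interpolation in $x$ bounds $z_x(t,a)$. ∎

**4. The number of switchings.** We can now state our main result.

**Theorem 4.1.** *Let $\gamma=1/\sqrt2$ and $0<L_1<2<L_2$. There are $c,C>0$, depending only on $L_1,L_2$, such that every optimal pair of (P) satisfies*

$$(4.1)\qquad\mathcal N(u^*)\ge e^{cT}\qquad\text{if }T\ge C .$$

*Moreover, for all $T>0$, $t\in[0,T]$ and $|t'-t|\le1$,*

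$$(4.2)\qquad\Big|\int_t^{t'}(u^*-2)\,d\tau\Big|+\max_{|x|\le1}\big|y(t,x)-(1-|x|)\big|\le Ce^{-cD(t)},$$

$$(4.3)\qquad|p(t,0)|\le C\exp(-e^{cD(t)}).$$

**Proof.** We show that the low frequency part of $v$ is small. The cut-off frequency will be raised by a fixed factor each time a fixed length is removed from the time interval.

For real $n\ge1$ put $\omega=2n^2/a^2$, $r=|\xi|/\omega$ and $\kappa=2a^2/(3n)$. Thus

$$a\sqrt{|\xi|/2}=n\sqrt r,\qquad\kappa|\xi|=\tfrac43nr,\qquad\kappa\le\tfrac1{16n}.$$

Define

$$Q_n(\zeta)=\frac{\cos2\kappa\zeta}{\cos2\kappa\zeta+e^{8n/3}},\qquad P_n=1-Q_n .$$

Then $Q_n(i\xi)$ decreases with $n$, and

$$(4.4)\qquad0<Q_n(i\xi)\le e^{-\frac83n(1-r)_+},\qquad0<P_n(i\xi)\le2e^{-\frac83n(r-1)_+}.$$

Since $|\cos2\kappa(\beta+i\xi)-\cosh2\kappa\xi|\le2\kappa|\beta|\cosh2\kappa\xi$, we also have

$$(4.5)\qquad\Big|\frac{P_n(\beta+i\xi)}{P_n(i\xi)}-1\Big|+\Big|\frac{Q_n(\beta+i\xi)}{Q_n(i\xi)}-1\Big|\le\frac{|\beta|}n\qquad(|\beta|\le n).$$

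The derivative $P_n'=2\kappa\tan(2\kappa\zeta)P_nQ_n$ has $L^1$ norm at most $C$ on the lines $\operatorname{Re}\zeta=\pm n$. So the kernel $k_n$ of $P_n$ satisfies $|tk_n(t)|\le Ce^{-n|t|}$. Its integral is $1+O(e^{-n})$, whence

$$(4.6)\qquad\Big|\int_t^{t'}(v-P_n(\partial)v)\,d\tau\Big|\le C/n\qquad(|t'-t|\le1).$$

By (3.3)–(4.5), $P_n/H$ has $L^1$ norm at most $Ce^{2n}$ on $\operatorname{Re}\zeta=\pm1$, so its kernel is bounded by $Ce^{2n-|t|}$. Applying it to $z(\cdot,a)$ and using Theorem 3.1, we get

$$(4.7)\qquad|P_n(\partial)v(t)|\le Ce^{2n-c_0D(t)} .$$

This starts the induction. The next lemma is the inductive step.

**Lemma 4.1.** *There are $\delta\in(0,1)$ and $n_0$, depending only on $L_1,L_2$, with the following property. Let $n\ge n_0$ and $J=[t_0-4/\delta,\,t_0+4/\delta]\subset(0,T)$. Suppose that, on $J$,*

$$(4.8)\qquad|P_n(\partial)v|\le\alpha/2,\qquad n|z(\cdot,a)|+|z_t(\cdot,a)|+|z_x(\cdot,a)|\le\delta .$$

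*Then $|(P_{6n/5}-P_n)(\partial)v(t_0)|\le e^{-n/30}$ and $|f(t_0)|\le e^{-n}$.*

**Proof.** We take $\delta$ small and then $n_0$ large. The constants $C$ depend on neither. Let $\lambda=\delta n\ge1$, so that $\|w\|\le C$ and $\|w\mathbf 1_{\mathbf R\setminus J}\|\le Ce^{-4n}$. Let $\bar r$ be the point of $[\delta,2]$ nearest to $r$, and put

$$\mu=Q_n(i\xi)^{1/2},\qquad h=|H(i\omega\bar r)|,\qquad X=\|V\|_{\mu h},\qquad Y=X+e^{-5n/4},\qquad\varepsilon=e^{-1.3n}.$$

Note that $\varepsilon\le\delta Y$. We have $|(\log\mu)'|\le\delta/\lambda$ and $|(\log h)'|\le C\sqrt\delta/\lambda$, so $\mu$, $\mu/h$ and $h/\mu$ are slow. By (3.3) and (4.4),

$$(4.9)\qquad e^{-3n/2}\le h\le1,\qquad\mu/h\le\varepsilon\ \text{ for }r\le\delta,\qquad h\le\varepsilon\ \text{ for }r\ge2 .$$

Our aim is the bound $X\le Ce^{-5n/4}$.

*Step 1. Removal of the slowly decaying modes.* Let $x\in[0,1]$, or let $x$ be complex with $|x-a|\le2/n$. Put

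$$R(t,x)=2\Phi(\lambda t)\sum_{\nu_m\le2\lambda}e^{-\nu_mt}\cos(\sqrt{\nu_m}\,x),\qquad\Phi(t)=\frac1{2\sqrt\pi}\int_{-\infty}^te^{-\tau^2/4}d\tau .$$

Then $\int e^{\lambda|t|}|G-R|\,dt\le C$. For $|t|\le1/\lambda$ this follows from the second series in (2.1) and $|R|\le C\sqrt\lambda$. For $|t|>1/\lambda$ it follows from the first series, together with $|\mathbf 1_{\{t>0\}}-\Phi(t)|\le e^{-t^2/4}$ and $|\cos(\sqrt{\nu_m}\,x)|\le e^{1+\nu_m/\lambda}$.

Hence the transform of $G-R$,

$$K(\zeta,x)=H(\zeta,x)-2\sum_{\nu_m\le2\lambda}\frac{e^{(\zeta+\nu_m)^2/\lambda^2}}{\zeta+\nu_m}\cos(\sqrt{\nu_m}\,x),$$

is bounded by $C$ for $\zeta=\beta+i\xi$, $|\beta|\le\lambda$. If in addition $r\ge\delta$ and $|x-a|\le2/n$, then $|K-H|\le Ce^{-n^2}$, and (2.2), (3.3) give

$$|H(\zeta,x)|\le C|H(i\xi)|e^{C\sqrt r}\le Ch .$$

Expand $K(\zeta,a+\eta/n)=\sum_jK_j(\zeta)\eta^j$. By Cauchy's inequalities and (3.3), $|K_j|\le C2^{-j}$ in the whole strip, and

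$$(4.10)\qquad|K_j(\zeta)|\le C2^{-j}h(\xi),\qquad|K_0(\zeta)-H(i\xi)|\le C\sqrt\delta\,h(\xi)\qquad(r\ge\delta).$$

When we use Lemma 3.1 with (4.10), the remaining frequencies $r\le\delta$ will contribute at most $C2^{-j}\varepsilon$. This follows from (4.9), because the functions concerned have $L^2$ norm at most $C$.

The contribution of $R$ is negligible. Indeed, if $F$ is holomorphic and bounded by $C$ for $|\operatorname{Im}t|\le1/\lambda$, then Plancherel's theorem on the two boundary lines gives

$$(4.11)\qquad\|wF\|_\rho\le C\rho(0)\le C\varepsilon\qquad(\rho=\mu\ \text{ or }\ \mu/h).$$

This applies to $F=R(\pm\cdot,x)*\phi$ with $|\phi|\le C$, since $\int|R(t+it',x)|dt\le C\sum\nu_m^{-1}$ for $|t'|\le1/\lambda$.

Expand $z(t,a+\eta/n)=\sum_jz_j(t)\eta^j$. From $z=K(\partial,x)v+R*v$, Lemma 3.1, (4.10) and (4.11), we obtain

$$(4.12)\qquad\|wz_j\|_\mu\le C2^{-j}Y,\qquad\|wz_0-H(\partial)V\|_\mu\le C\sqrt\delta\,Y .$$

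*Step 2. The free boundary.* Put $g_j=\mathbf 1_Jn^jd^{j+1}$. We claim that $|g_j|\le1$ and

$$(4.13)\qquad\|wg_0-H(\partial)V\|_\mu\le C\sqrt\delta\,Y,\qquad\|wg_j\|_\mu\le C\delta Y\quad(j\ge1).$$

Let $\Sigma$ be the strip $|\operatorname{Im}t|\le\kappa$. Minimizing at each frequency, we find

$$\|\phi\|_\mu^2=\min\Big\{\|\phi-\phi_0\|^2+\tfrac12e^{-8n/3}\sum_\pm\|\phi_0(\cdot\pm i\kappa)\|^2\Big\},$$

where $\phi_0$ runs over the Hardy space of $\Sigma$. Consequently

$$(4.14)\qquad\|B\phi\|_\mu\le\sup_\Sigma|B|\ \|\phi\|_\mu\qquad\text{if $B$ is holomorphic in }\Sigma .$$

Let $\mathcal A$ be the disc algebra, with supremum norm $|\cdot|_{\mathcal A}$, and let $Z(t)\in\mathcal A$ be the function $\eta\mapsto nz(t,a+\eta/n)$. We approximate $Z$ by a small function holomorphic in $\Sigma$.

Let $z^\flat$ be obtained from $z$ by a fixed smooth Fourier cut-off in $r$, equal to $1$ for $r\le0.49$ and to $0$ for $r\ge0.5$. For $x$ in a fixed small disc about $a$, the symbol $H(i\xi,x)$ and its $\xi$-derivative are $O(e^{-0.99n\sqrt r})$. On the support of the cut-off, $\kappa|\xi|\le0.95n\sqrt r$. Recall that $n\sqrt r$ does not depend on $n$, and that the $H^1$ norm of a symbol controls the $L^1$ norm of its kernel. For $x$ in a smaller disc we conclude that:

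- $z^\flat$ and its derivatives of order at most two are bounded by $C$ for $t\in\Sigma$;
- $z-z^\flat$ and its first derivatives are $O(e^{-0.69n})$ for real $t$.

The corresponding function $Z^\flat$ thus satisfies $|Z^\flat|_{\mathcal A}\le Cn$ in $\Sigma$ and $|Z-Z^\flat|_{\mathcal A}\le e^{-2n/3}$ on $\mathbf R$. Taylor's formula at $(\operatorname{Re}t,a)$ and (4.8) give $|Z^\flat(t)|_{\mathcal A}\le2\delta$ when $t\in\Sigma$ and $\operatorname{Re}t\in J$. Set

$$Z^0=\chi Z^\flat,\qquad\chi=\big(1+e^{-3n}\cosh\lambda(t-t_0)\big)^{-1}.$$

In $\Sigma$ we have $|\chi|\le1$, and $|\chi|\le4e^{-n}$ if $\operatorname{Re}t\notin J$. On $\mathbf R$ we have $0\le w(1-\chi)\le e^{-3n}$. Therefore

$$(4.15)\qquad\sup_\Sigma|Z^0|_{\mathcal A}\le2\delta,\qquad\sup_J|Z|_{\mathcal A}\le3\delta,\qquad\big\|\mathbf 1_Jw\,|Z-Z^0|_{\mathcal A}^2\big\|\le\varepsilon .$$

By Rouché's theorem, every $A\in\mathcal A$ with $|A|_{\mathcal A}<1$ has a unique fixed point $\eta(A)$. It depends holomorphically on $A$, and $|\eta(A)|\le|A|_{\mathcal A}$. For $t\in J$ the fixed point of $Z(t)$ is real, by uniqueness, and its equation reads $y(t,a+\eta/n)=b$. Hence $\eta(Z(t))=nd(t)$, and $|g_j|\le1$.

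Put $F_0(A)=\eta(A)-A(0)$ and $F_j(A)=\eta(A)^{j+1}$ for $j\ge1$. For $|A|_{\mathcal A}<1$ we have $|F_j(A)|\le2|A|_{\mathcal A}^2$; when $j=0$ this is Schwarz's lemma. Cauchy's inequalities bound $F_j'(A)$ by $C|A|_{\mathcal A}$ and $F_j''(A)$ by $C$ for $|A|_{\mathcal A}\le\frac14$, uniformly in $j$. Linearizing at $Z^0$, we get on $J$

$$F_j(Z)=B_j+n\sum_kB_{jk}z_k+O(|Z-Z^0|_{\mathcal A}^2).$$

Here $B_j=F_j(Z^0)-F_j'(Z^0)Z^0$, and $B_{jk}$ is the value of $F_j'(Z^0)$ on the monomial $\eta^k$. These coefficients are holomorphic in $\Sigma$ and bounded there by $C\delta$. Outside $J$, the sum of the first two terms on the right is $O(n)$. From (4.11), (4.12), (4.14), (4.15) and $\mu\le1$ it follows that

$$\|w\mathbf 1_JF_j(Z)/n\|_\mu\le C\delta Y .$$

Since $g_0=\mathbf 1_J(z_0+F_0(Z)/n)$ and $g_j=\mathbf 1_JF_j(Z)/n$ for $j\ge1$, this and (4.12) prove (4.13).

*Step 3. Use of the optimality condition.* By (3.1) and (3.2),

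$$f=-\int_0^1R(-\cdot,x)*\tilde\sigma\,dx-\int_0^1K(-\partial,x)(\mathbf 1_{\mathbf R\setminus J}\tilde\sigma)\,dx-\sum_{j\ge0}\frac2{j+1}K_j(-\partial)g_j .$$

Multiply by $w$ and take the norm $\|\cdot\|_{\mu/h}$. The first term gives at most $C\varepsilon$, by (4.11). The second gives at most $Ce^{3n/2}e^{-4n}$, by Lemma 3.1 and (4.9). For the sum, Lemma 3.1, (4.10) and (4.13) give

$$\|wK_j(-\partial)g_j\|_{\mu/h}\le C2^{-j}\delta Y\qquad(j\ge1),$$

$$\|wK_0(-\partial)g_0-H(-\partial)(wg_0)\|_{\mu/h}+\|H(-\partial)(wg_0-H(\partial)V)\|_{\mu/h}\le C\sqrt\delta\,Y .$$

Thus

$$wf=-2H(-\partial)H(\partial)V+E_1,\qquad\|E_1\|_{\mu/h}\le C\sqrt\delta\,Y,\qquad\|wf\|_{\mu/h}\le CY .$$

Lemma 3.1 and (4.5) also give

$$wQ_n(\partial)v=Q_n(\partial)V+E_2,\qquad\|E_2\|_{h/\mu}\le C\delta X,\qquad\|Q_n(\partial)V\|_{h/\mu}=X .$$

We multiply the two expressions and integrate. The norms with weights $\mu/h$ and $h/\mu$ are dual, and $\|V\|_{\mu|H|}^2\ge X^2-C\varepsilon^2$ by (4.9). Hence

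$$\int_{\mathbf R}w^2f\,Q_n(\partial)v\,dt\le-2X^2+C\sqrt\delta\,Y^2 .$$

On $J$, (2.4) and (4.8) give $f\,Q_n(\partial)v=f(v-P_n(\partial)v)\ge\frac\alpha2|f|$. The integral outside $J$ is $O(e^{-4n})$, because $\|wQ_n(\partial)v\|\le C$. For $\delta$ small enough we conclude that

$$(4.16)\qquad X^2+\int_Jw^2|f|\,dt\le Ce^{-5n/2}.$$

*Step 4. Pointwise bounds.* The function $p$ is bounded by $C$ and solves $p_t+p_{xx}=1$ in $J\times(-a/2,a/2)$. So $|f'|\le C$ on $[t_0-1,t_0+1]$, and (4.16) gives

$$|f(t_0)|\min(|f(t_0)|,1/\lambda)\le Ce^{-5n/2}.$$

Therefore $|f(t_0)|\le e^{-n}$.

Let $n'=6n/5$ and let $r'=25r/36$ be the corresponding value of $r$. On $\operatorname{Re}\zeta=\pm\lambda$, (4.5) and the monotonicity in $n$ yield

$$|P_{n'}-P_n|\le C\min(Q_n(i\xi),P_{n'}(i\xi))\le C\mu\,P_{n'}(i\xi)^{1/2}.$$

By (3.3), $1/h\le Cn\exp(n'+\frac12n'(r'-1)_+)$. With (4.4), this shows that $P_{n'}(i\xi)^{1/2}/h$ has $L^2$ norm at most $Cn^2e^{6n/5}$. Lemma 3.1 at $t=t_0$, Fourier inversion and the Cauchy–Schwarz inequality now give

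$$|(P_{n'}-P_n)(\partial)v(t_0)|\le Cn^2e^{6n/5}X\le Cn^2e^{-n/20}\le e^{-n/30}.\qquad∎$$

We return to Theorem 4.1. Fix $t$ and write $D=D(t)$. In proving (4.2) and (4.3) we may assume that $D$ is large. Put

$$n_i=\frac{c_0D}8\Big(\frac65\Big)^i,\qquad J_i=\Big\{\tau:\ |\tau-t|\le\frac D2-\frac{4i}\delta\Big\},\qquad m=\big\lfloor D\min(\delta/16,\,c_0)\big\rfloor .$$

Then $e^{cD}\le n_m\le De^{c_0D/4}$, and $J_{m+1}\supset[t-1,t+1]$. By Theorem 3.1, the second condition in (4.8) holds on $J_0$ for all $n\le n_m$. Starting from (4.7) and applying Lemma 4.1 repeatedly, we get for $i\le m$

$$|P_{n_i}(\partial)v|\le Ce^{-c_0D/4}+\sum_{j<i}e^{-n_j/30}\le Ce^{-cD}\le\frac\alpha2\qquad\text{on }J_i .$$

One more application gives $|f(t)|\le e^{-n_m}$, which is (4.3). Using (4.6) with $n=n_m$, we obtain the bound for the integral in (4.2).

That bound is trivial when $t\notin[0,T]$. Summing it over unit intervals gives $|\int_{t-\tau}^tv|\le Ce^{\tau-cD}$ for $\tau>0$. By (2.1), $|G(\tau,x)|+|G_t(\tau,x)|\le C\tau^{-3/2}e^{-2\tau}$. Split the integral $z=\int_0^\infty G(\tau,x)v(t-\tau)d\tau$ at $\tau=\epsilon$, and integrate the second part by parts. This gives

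$$|z(t,x)|\le C\epsilon^{1/2}+C\epsilon^{-3/2}e^{-cD}.$$

The choice $\epsilon=e^{-cD/2}$ completes (4.2), with a smaller $c$.

Finally, (4.1) is clear if $\mathcal N(u^*)=\infty$. Otherwise, by Theorem 2.1, $u^*$ is a step function with values $L_1,L_2$, so $|u^*-2|\ge2\alpha$. By (4.2), its intervals of constancy in $[T/2,T/2+1]$ have length at most $Ce^{-cT/2}$. This proves (4.1), again with a smaller $c$. ∎

**5. Approximating problems.** In [2], problem $(P_k)$ is obtained by replacing $\delta_0$ with a continuous function $\eta_k\ge0$ of integral one, supported in $(-1/k,1/k)$. Let $I_k$ be its cost, and let Var denote the essential variation on $(0,T)$.

**Theorem 5.1.** *Assume (1.2), and let $T\ge C$, with $c,C$ as in Theorem 4.1. Every minimizing sequence $\{u_k\}$ for (P) satisfies*

$$\liminf_{k\to\infty}\operatorname{Var}(u_k)\ge(L_2-L_1)e^{cT}.$$

*In particular this holds for optimal controls $u_k^*$ of $(P_k)$, for any choice of the $\eta_k$.*

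**Proof.** Choose a subsequence which realizes the lower limit and converges weak star. Its limit is optimal, since $I$ is convex and continuous on $L^2(0,T)$. The inequality follows from (4.1) and the lower semicontinuity of Var.

Solutions of the adjoint problem with right side bounded by $1$ are uniformly Lipschitz in $x$. By duality, $|I_k(u)-I(u)|\le CT/k$ for all admissible $u$. Hence $\{u_k^*\}$ is a minimizing sequence for (P). ∎

**Observations.** i) The value $2\sqrt2\gamma$ in (1.2) is the exact threshold for switching far from $t=0$ and $t=T$. Let $\gamma=b$ and $L_1>0$. If $L_2<2$, comparison gives $s\le a-c$, and (3.1) shows that $u^*=L_2$ on $(0,T-C)$. If $L_1>2$, then $s\ge a+c$ for $t\ge C$, and $u^*=L_1$ on $(C,T-C)$.

ii) By (4.3), recovering $u^*$ near $t=T/2$ from the rule (2.4) means deciding the sign of a number which is doubly exponentially small in $T$.

iii) We prove no upper bound for $\mathcal N(u^*)$, and we do not decide whether it is always finite.
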